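# Learning graphical models with regularized quadratic scoring: a proof without a witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized score matching fits a pairwise graphical model by minimizing a positive semidefinite quadratic plus a group penalty. [Janofsky, 2018] gave parameter and edge consistency theorems for this estimator, the latter through a primal-dual witness and Brouwer's fixed point theorem. We derive both from two inequalities that hold for the error of any minimizer. Summing them gives parameter consistency, and subtracting a projection before summing rules out false edges. We obtain the parameter theorem for any number $m$ of statistics per edge. We obtain the edge theorem for all bounded $m$, under a weaker incoherence condition and with uniqueness added. For growing $m$ we show that the original edge theorem is false, and prove a version with the correct order of signal strength.

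## 1 Introduction

The likelihood of a continuous graphical model contains a normalizing constant which can rarely be computed. Score matching [Hyvärinen, 2005] removes the constant by differentiating the log-density, and for an exponential family it leaves a quadratic loss. With a group penalty, this loss estimates the parameters and the graph together. The main results of [Janofsky, 2018] are an $L_2$ rate for the parameters (Theorem 5.5 there) and exact recovery of the edges (Theorem 5.9 there).

In this work we give a short proof of both results. The usual proof of edge recovery constructs a candidate with the right support, bounds its error, solves for its dual variables and checks that they are feasible. We instead take an arbitrary minimizer, project its error onto the true support, and use the fact that the residual has nonnegative squared length. There is no restricted penalized problem, dual certificate, fixed point theorem or perturbation formula for an inverse matrix. Tracking the constants also shows that the original signal condition is too weak by a factor $\sqrt m$, which matters when $m$ is unbounded.

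## 2 Background

### 2.1 Graphical Models

Let $V=\{1,\dots,d\}$ with $d\ge2$. A *block* is a set $g=\{i,j\}\subseteq V$. It is a vertex if $i=j$ and an edge otherwise. Each block has a vector $\phi_g$ of at most $m$ twice differentiable statistics of $(x_i,x_j)$, and the pairwise exponential family is
$$p_\theta(x)\propto\exp\Big\{\sum_g\theta_g^\top\phi_g(x)\Big\}.$$

For a vector $v=(v_g)$, let $v_{\cdot,i}$ stack the $d$ blocks that contain $i$. We use the dual pair of norms
$$\mathcal R(v)=\sum_g\|v_g\|_2,\qquad \|v\|_*=\max_g\|v_g\|_2,$$
also for subvectors, with an empty maximum equal to zero. The largest absolute entry is $\|\cdot\|_{\max}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.2 Score Matching for Exponential Families

Put $a_i(x)=\partial\phi_{\cdot,i}/\partial x_i$ and $k_g(x)=\sum_{i\in g}\partial^2\phi_g/\partial x_i^2$. The Hyvärinen score of $p_\theta$ is
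$$\tfrac12\|\nabla\log p_\theta(x)\|_2^2+\Delta\log p_\theta(x)=\tfrac12\sum_{i\in V}\big(a_i(x)^\top\theta_{\cdot,i}\big)^2+k(x)^\top\theta .$$
Only the form of the right side matters below, so the results also cover the weighted scores used on bounded supports.

## 3 Previous Work

[Janofsky, 2018], following the thesis [Janofsky, 2015], proves the parameter bound with the decomposability argument of [Negahban et al., 2012]. For edge recovery it uses the primal-dual witness method of [Wainwright, 2009] and, like [Ravikumar et al., 2011], controls the candidate by Brouwer's theorem.

[Lin et al., 2016] prove edge recovery and uniqueness for score matching with the $\ell_1$ penalty. They also use a witness, with a perturbation bound for the inverse sample matrix in place of the fixed point. For $m=1$ our Theorem 5.7 is essentially their result, and only the proof differs. The witness method is likewise used by [Sun et al., 2015] for kernel exponential families, and by [Lee et al., 2015] for general M-estimators, where incoherence is assumed of the sample Hessian itself. [Fan et al., 2026] and [Li et al., 2026] give recovery theorems under other hypotheses, mainly for variants with unpenalized vertex parameters.

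The closest argument to ours is [van de Geer and Bühlmann, 2009, Lemmas 6.1 and 6.2], and the projection step is theirs. Those lemmas treat the noiseless lasso when the Gram matrix in the objective is itself incoherent. See [Bühlmann and van de Geer, 2011] for the noisy lasso and [Basu et al., 2015] for a related calculation with groups.

Here incoherence is known only for the population matrix. Our addition is to measure the projection by its image under that matrix, which reduces the passage from population to sample to two triangle inequalities. The remaining ingredients, namely the optimality conditions, their pairing with the error, and the net argument, are standard.

## 4 Score Matching Estimator

Given samples $X^1,\dots,X^n$, let
$$\widehat\Gamma_i=\frac1n\sum_{l=1}^na_i(X^l)a_i(X^l)^\top,\qquad \widehat K=\frac1n\sum_{l=1}^nk(X^l).$$
Define the positive semidefinite matrix $\widehat\Gamma$ by
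$$(\widehat\Gamma v)_g=\sum_{i\in g}(\widehat\Gamma_iv_{\cdot,i})_g,\qquad\text{so that}\qquad v^\top\widehat\Gamma v=\sum_{i\in V}v_{\cdot,i}^\top\widehat\Gamma_iv_{\cdot,i}.\tag{1}$$
The estimator $\widehat\theta$ is a minimizer of
$$F(\theta)=\tfrac12\theta^\top\widehat\Gamma\theta+\widehat K^\top\theta+\lambda\mathcal R(\theta),\tag{2}$$
and $\widehat E$ is the set of edges $g$ with $\widehat\theta_g\ne0$.

## 5 Main Results

The samples are i.i.d. from a density $p^*$. As in [Janofsky, 2018], this density may lie outside the family. Write $\Gamma_i,\Gamma,K$ for the expectations of $\widehat\Gamma_i,\widehat\Gamma,\widehat K$. The model may change with $n$, but the constants in the assumptions do not.

**Assumption 5.1.** For each $i$, $\underline\epsilon I\preceq\Gamma_i\preceq\bar\epsilon I$, where $\underline\epsilon>0$.

By (1), $\underline\epsilon I\preceq\Gamma\preceq2\bar\epsilon I$. The target of estimation is $\theta^*=-\Gamma^{-1}K$.

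**Assumption 5.2.** $E$ is a set of edges, and $\theta^*_g=0$ for all $g$ outside $S:=V\cup E$.

**Assumption 5.3.** There are $c,\nu>0$ such that each entry $Y$ of $\widehat K-K$ or of any $\widehat\Gamma_i-\Gamma_i$ satisfies $\mathbb P(|Y|\ge t)\le2e^{-cnt^2}$ for $0<t\le\nu$.

Let $s$ be the maximum degree of $(V,E)$ plus one, and set
$$\kappa_{1,\theta}=\max_i\|\theta^*_{\cdot,i}\|_1,\qquad t_n=2\sqrt{\frac{\log(md)}{cn}},\qquad \omega_n=(2\kappa_{1,\theta}+1)\sqrt m\,t_n .$$
The asymptotic statements use the tuning
$$\lambda\asymp\sqrt{\frac{m\kappa_{1,\theta}^2\log(md)}{n}}.\tag{3}$$
In them, the constants implied by (3) and by $\Omega(\cdot)$ are sufficiently large, and $\kappa_{1,\theta}$ is bounded away from zero. The original proofs need the same conventions for $\lambda$ to dominate the sampling error.

We also follow those proofs where the printed definitions have misprints: the factor $\lambda$ in (2), the sign of $\theta^*$, the absolute values in $\kappa_{1,\theta}$, and the definition of $\widehat E$. As in those proofs, each block is penalized once. We have added the customary factor 2 to the tail bound.

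### 5.1 Parameter Consistency

**Assumption 5.4.** There is $b>0$ such that $\mathbb E\exp\{(u^\top a_i(X))^2/b^2\}\le2$ for all $i$ and all unit vectors $u$.

**Theorem 5.5.** *Under Assumptions 5.1–5.4 there is a constant $C$ with the following property. If $n\ge Cmd$ and $\lambda\ge2\omega_n$, then with probability at least $1-5/(md)$, (2) has a unique minimizer and*
$$\|\widehat\theta-\theta^*\|_2\le\frac{3\lambda}{\underline\epsilon}\sqrt{d+|E|}.$$
*With the tuning (3) and $n=\Omega(md)$,*
$$\|\widehat\theta-\theta^*\|_2=O_p\left(\sqrt{\frac{(d+|E|)\,m\kappa_{1,\theta}^2\log(md)}{n}}\right).$$

The last statement is Theorem 5.5 of [Janofsky, 2018].

### 5.2 Model Selection

**Assumption 5.6.** There is $\tau\in(0,1]$ such that $\|\Gamma_{S^cS}\Gamma_{SS}^{-1}x\|_*\le(1-\tau)\|x\|_*$ for all $x$.

The original incoherence condition is $\max_{g\notin S}\|\Gamma_{gS}\Gamma_{SS}^{-1}\|_2\le(1-\tau)/\sqrt{d+|E|}$. It implies Assumption 5.6 because $\|x\|_2\le\sqrt{d+|E|}\,\|x\|_*$. Define
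$$\kappa_\Gamma=\|\Gamma^{-1}\|_\infty,\qquad \gamma=\max_{\|x\|_*\le1}\|\Gamma_{SS}^{-1}x\|_*,\qquad \rho^*=\min_{g\in E}\|\theta^*_g\|_{\max}.$$
We will see that $\gamma\le\sqrt m\,\kappa_\Gamma$.

**Theorem 5.7.** *Let Assumptions 5.1–5.3 and 5.6 hold, and suppose*
$$t_n\le\min\Big\{\nu,\frac{\tau}{8ms\gamma}\Big\},\qquad\lambda\ge\frac{4\omega_n}{\tau}.$$
*Then with probability at least $1-4/(md)$, (2) has a unique minimizer, and*
$$\widehat E\subseteq E,\qquad\|\widehat\theta-\theta^*\|_*\le2\gamma\lambda,\qquad\|\widehat\theta-\theta^*\|_{\max}\le2\kappa_\Gamma\lambda .$$
*On the same event, $\widehat E=E$ if $\rho^*>2\lambda\min\{\gamma,\kappa_\Gamma\}$.*

**Corollary 5.8.** *Let Assumptions 5.1–5.3 and 5.6 hold, with $s,\kappa_\Gamma$ bounded and $md\to\infty$. Choose $\lambda$ as in (3) and let $n=\Omega(m^2s^2\log(md))$. In each of the following cases, with probability tending to one the minimizer is unique and $\widehat E=E$.*

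*(a) $m$ is bounded and $\lambda/\sqrt m=o(\rho^*)$.*

*(b) $m$ is arbitrary, $\lambda=o(\rho^*)$, and at least one of the following holds: Assumption 5.4, $\gamma=O(1)$, or $n=\Omega(m^3s^2\log(md))$.*

**Remark 5.9.** Case (a) is Theorem 5.9 of [Janofsky, 2018] for bounded $m$. The condition $md\to\infty$ is implicit in the union bound used there. We do not need two of its hypotheses, $\|\theta^*\|_{\max}=O(1)$ and $n=\Omega(m\kappa_{1,\theta}^2\log(md))$.

The signal condition is printed there as $1/\rho^*=o(\lambda/\sqrt m)$. Under the two hypotheses just named, no graph with an edge satisfies this. The last line of the original proof gives the intended condition, $\lambda/\sqrt m=o(\rho^*)$, which is the one in (a).

The original statement places no bound on $m$. The next result shows that it needs one.

**Proposition 5.10.** *There is a sequence of models with $m\to\infty$ that satisfies Assumptions 5.1–5.4, the original incoherence condition, the two hypotheses named in Remark 5.9, and all conditions of Corollary 5.8(a) except boundedness of $m$, but has $\mathbb P(\widehat E=E)\to0$. This holds for any constants in (3).*

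**Remark 5.11.** The proof of Lemma 11.1 in [Janofsky, 2018] bounds each block of $\Gamma_{SS}^{-1}x$ by $\kappa_\Gamma\|x\|_2/\sqrt{m(d+|E|)}$. That bound implies $\gamma\le\kappa_\Gamma/\sqrt m$, so whenever it holds, Theorem 5.7 gives the original conclusion. It does not follow from the definition of $\kappa_\Gamma$, as $\Gamma=I$ shows.

## 6 Discussion

Both theorems come from Lemma 7.2, which describes the error of an arbitrary minimizer. Parameter consistency uses positive definiteness of $\widehat\Gamma$, which requires $n$ of order $md$. Edge recovery applies positive semidefiniteness to a projection residual, so $n$ need only grow logarithmically with $d$.

The finite-sample bounds remain valid when $\theta^*$ is any vector supported on $S$, provided $\|\Gamma\theta^*+K\|_*$ is added to $\omega_n$. This accommodates the truncation bias in the nonparametric application of [Janofsky, 2018, Section 5.3]. We do not rederive the Legendre series rates stated there. We also leave open whether the three alternative conditions in Corollary 5.8(b) can be dropped.

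## 7 Proofs

Let $w=\widehat\Gamma\theta^*+\widehat K$. Let $\mathcal A_t$ be the event that all entries of $\widehat K-K$ and of every $\widehat\Gamma_i-\Gamma_i$ are at most $t$ in absolute value.

**Lemma 7.1.** For $0<t\le\nu$, $\mathbb P(\mathcal A_t^c)\le4m^2d^3e^{-cnt^2}$. On $\mathcal A_t$, for every $v$,
$$\|(\widehat\Gamma-\Gamma)v\|_*\le2\sqrt m\,t\max_i\|v_{\cdot,i}\|_1,\qquad\|w\|_*\le(2\kappa_{1,\theta}+1)\sqrt m\,t.\tag{4}$$
In particular, if $t_n\le\nu$, then $\mathcal A:=\mathcal A_{t_n}$ has probability at least $1-4/(md)$, and $\|w\|_*\le\omega_n$ on $\mathcal A$.

*Proof.* Take a union bound over at most $2m^2d^3$ entries. The first inequality in (4) follows from (1), since a block has at most two vertices and $m$ coordinates. The second follows from $w=(\widehat\Gamma-\Gamma)\theta^*+\widehat K-K$. ∎

**Lemma 7.2.** Suppose $\lambda>0$ and $\|w\|_*\le\beta\lambda$ with $\beta<1$. Then (2) has a minimizer, and the error $\delta=\widehat\theta-\theta^*$ of every minimizer satisfies
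$$\|\widehat\Gamma\delta\|_*\le(1+\beta)\lambda,\tag{5}$$
$$\delta_g^\top(\widehat\Gamma\delta)_g\le-(1-\beta)\lambda\|\delta_g\|_2\qquad\text{for }g\notin S.\tag{6}$$

*Proof.* Since $\widehat\Gamma\succeq0$, we have $F(\theta^*+u)-F(\theta^*)\ge(1-\beta)\lambda\mathcal R(u)-2\lambda\mathcal R(\theta^*)$. So $F$ is coercive and attains its minimum. The gradient of the quadratic part at $\widehat\theta$ is $G=\widehat\Gamma\delta+w$, and the optimality condition $-G\in\lambda\,\partial\mathcal R(\widehat\theta)$ says
$$\|G_g\|_2\le\lambda,\qquad\widehat\theta_g^\top G_g=-\lambda\|\widehat\theta_g\|_2\qquad\text{for all }g.\tag{7}$$
Substitute $\widehat\Gamma\delta=G-w$, and note that $\delta_g=\widehat\theta_g$ for $g\notin S$. ∎

## 8 Parameter Estimation

**Lemma 8.1.** Under Assumption 5.4 there is $c'>0$, depending only on $b$ and $\bar\epsilon$, such that for each $i$, each set $J$ of $p$ coordinates of $a_i$, and $0<x\le\bar\epsilon$,
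$$\mathbb P\big(\|(\widehat\Gamma_i-\Gamma_i)_{JJ}\|_2>x\big)\le2\cdot9^pe^{-c'nx^2}.$$

*Proof.* The unit sphere of $\mathbb R^p$ has a $1/4$-net of at most $9^p$ points. Every symmetric $B$ satisfies $\|B\|_2\le2\max_u|u^\top Bu|$, with the maximum over this net [Vershynin, 2010, Lemmas 5.2 and 5.4]. For fixed $u$, the quantity $u^\top(\widehat\Gamma_i-\Gamma_i)_{JJ}u$ is an average of i.i.d. centered variables of sub-exponential norm $O(b^2)$. By Bernstein's inequality [Vershynin, 2010, Corollary 5.17], its absolute value exceeds $x/2$ with probability at most $2e^{-c'nx^2}$. Sum over the net. ∎

*Proof of Theorem 5.5.* For large $C$ we have $t_n\le\nu$. Apply Lemma 8.1 to each $i$, with $p\le md$ and $x=\underline\epsilon/2$. By (1), $\widehat\Gamma\succeq\frac12\underline\epsilon I$ outside an event of probability at most $2d\,9^{md}e^{-c'n\underline\epsilon^2/4}\le1/(md)$.

When this bound and $\mathcal A$ both hold, the minimizer is unique and Lemma 7.2 applies with $\beta=1/2$. Using (6) outside $S$ and (5) on $S$,
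$$\frac{\underline\epsilon}2\|\delta\|_2^2\le\delta^\top\widehat\Gamma\delta\le\frac{3\lambda}2\sum_{g\in S}\|\delta_g\|_2\le\frac{3\lambda}2\sqrt{d+|E|}\,\|\delta\|_2 .$$
This proves the finite-sample bound, and the $O_p$ statement when $md\to\infty$.

If $md$ is bounded, $\widehat\Gamma\succeq\frac12\underline\epsilon I$ still has probability tending to one. By (7), $\|\widehat\Gamma\delta\|_*\le\lambda+\|w\|_*$, and this is $O_p(\lambda)$ by Lemma 7.1. Hence $\|\delta\|_2=O_p(\lambda)$. Passing to subsequences reduces every case to these two. ∎

## 9 Model Selection

*Proof of Theorem 5.7.* Work on $\mathcal A$ and put $\beta=\tau/4$, so that Lemma 7.2 applies.

Consider any $v$ supported on $S$, and write $M=\|(\Gamma v)_S\|_*$. Since $v_S=\Gamma_{SS}^{-1}(\Gamma v)_S$,
$$\|(\Gamma v)_{S^c}\|_*\le(1-4\beta)M,\qquad\|v\|_*\le\gamma M,\qquad\|v\|_{\max}\le\kappa_\Gamma M.\tag{8}$$
The first bound is Assumption 5.6 and the second is the definition of $\gamma$. The third follows from $v=\Gamma^{-1}(\Gamma v)$, because the first gives $\|\Gamma v\|_{\max}\le M$.

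Each $v_{\cdot,i}$ has at most $s$ nonzero blocks, so (4) gives
$$\|(\widehat\Gamma-\Gamma)v\|_*\le2ms\,t_n\gamma M\le\beta M.\tag{9}$$
By the triangle inequality,
$$\|(\widehat\Gamma v)_S\|_*\ge(1-\beta)M,\qquad\|(\widehat\Gamma v)_{S^c}\|_*\le(1-3\beta)M.\tag{10}$$
In particular $\widehat\Gamma_{SS}$ is nonsingular.

Now let $\delta$ be the error of any minimizer. Take $v$ to be its projection, that is, the vector supported on $S$ with $(\widehat\Gamma v)_S=(\widehat\Gamma\delta)_S$. By (5) and (10), $M\le\frac{1+\beta}{1-\beta}\lambda$. The vector $\widehat\Gamma(\delta-v)$ vanishes on $S$ and $v$ vanishes outside $S$, so (6) and (10) give
$$\begin{aligned}
0\le(\delta-v)^\top\widehat\Gamma(\delta-v)&=\sum_{g\notin S}\delta_g^\top(\widehat\Gamma\delta-\widehat\Gamma v)_g\\
&\le\Big[-(1-\beta)+\frac{(1-3\beta)(1+\beta)}{1-\beta}\Big]\lambda\sum_{g\notin S}\|\delta_g\|_2\\
&=-\frac{4\beta^2\lambda}{1-\beta}\sum_{g\notin S}\|\delta_g\|_2 .
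\end{aligned}$$

Thus every minimizer is supported on $S$. Since $F$ is strictly convex on that subspace, the minimizer is unique. Moreover $v=\delta$ and $M\le2\lambda$, so (8) gives both error bounds. An edge of $E$ can be missed only if $\|\delta\|_{\max}\ge\rho^*$, which proves the last claim. ∎

*Proof of Corollary 5.8.* The last bound in (8) gives $\|v\|_*\le\sqrt m\,\kappa_\Gamma M$ for all $v$ supported on $S$, so $\gamma\le\sqrt m\,\kappa_\Gamma$. Case (a), and the last two alternatives of (b), are now instances of Theorem 5.7.

For the alternative with Assumption 5.4, note that the condition $t_n\le\tau/(8ms\gamma)$ was used only to obtain (9). For each of the $d^2$ pairs $(i,g)$ with $i\in g$, let $J$ consist of the coordinates of $a_i$ that belong to $g$ or to a block of $S$. Then $|J|\le(s+1)m$.

Apply Lemma 8.1 to these sets with $x=\beta/(2\kappa_\Gamma\sqrt{sm})$, which is at most $\bar\epsilon$ because $\kappa_\Gamma\ge1/(2\bar\epsilon)$. The total failure probability is at most $2d^29^{(s+1)m}e^{-c'nx^2}$, and this tends to zero for $n=\Omega(m^2s^2\log(md))$. Outside the failure event, (1) and (8) give
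$$\|(\widehat\Gamma-\Gamma)v\|_*\le2x\max_i\|v_{\cdot,i}\|_2\le2x\sqrt{sm}\,\kappa_\Gamma M=\beta M,$$
which replaces (9). ∎

*Proof of Proposition 5.10.* Take $d=2$, $m=\lfloor n^{1/4}\rfloor$ and $r=m^{1/4}\sqrt{\log(2m)/n}$, with $n$ large. Let $U_1,W$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\xi$ be uniform on $\{\pm1\}^{m-1}$, all independent. Assign distinct integers $N(\xi)$ to the sign vectors, and set
$$U_2=rU_1+\sqrt{1-r^2}\,W,\qquad X=(4N(\xi)+U_1,\;U_2).$$

Different sign vectors place $X_1$ in separated intervals. We may therefore choose smooth statistics which, on the support of $X$, equal
$$\phi_{11}=(-U_1^2/2,\ \xi U_1)\in\mathbb R^m,\qquad\phi_{12}=-U_1U_2,\qquad\phi_{22}=-U_2^2/2 .$$
Then $a_1=(-U_1,\xi,-U_2)$, $a_2=(-U_1,-U_2)$ and $\widehat K=K$. The eigenvalues of each $\Gamma_i$ lie in $[1-r,1+r]$. Hoeffding's inequality gives Assumptions 5.3 and 5.4 with absolute constants.

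On the coordinates of the three quadratic statistics,
$$\Gamma=\begin{pmatrix}1&r&0\\r&2&r\\0&r&1\end{pmatrix},\qquad K=\begin{pmatrix}-1\\0\\-1\end{pmatrix},\qquad\theta^*=\frac1{1-r^2}\begin{pmatrix}1\\-r\\1\end{pmatrix}.$$
The other coordinates form a separate identity block of $\Gamma$, and $K$ and $\theta^*$ vanish on them.

So $E$ consists of the single edge, and incoherence holds because $S^c$ is empty. The quantities $s$, $\kappa_\Gamma$, $\kappa_{1,\theta}$ and $\|\theta^*\|_{\max}$ are all of order one, and $n\ge m^4$ meets both sample size conditions. Finally $\lambda\asymp\sqrt m\,t_n$ and $\rho^*\sim r\asymp m^{1/4}t_n$, so $\lambda/\sqrt m=o(\rho^*)$.

On $\mathcal A$ we have $\|\widehat\Gamma-\Gamma\|_2\le2(m+2)t_n\to0$. Thus $\widehat\Gamma\succeq I/2$ for large $n$, and there is a unique minimizer. By (7), $\|\delta\|_2\le2\sqrt3(\lambda+\omega_n)$, so $\|\widehat\theta\|_1=O(1+mt_n)=O(1)$.

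In the row of $\widehat\Gamma$ belonging to the edge, the diagonal entry is nonnegative and the others are at most $r+2t_n$ in absolute value. Since $\widehat K_{12}=0$, (7) gives
$$\lambda|\widehat\theta_{12}|=-\widehat\theta_{12}(\widehat\Gamma\widehat\theta)_{12}\le(r+2t_n)\|\widehat\theta\|_1|\widehat\theta_{12}|=o(\lambda)\,|\widehat\theta_{12}|.$$
Hence $\widehat\theta_{12}=0$ on $\mathcal A$ for large $n$, and $\mathbb P(\mathcal A)\to1$. ∎
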